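\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Minimax Sample Size for Selecting the Better of Two Systems with General Sample Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the cost of selecting the better of two systems when all that is known about the sample distribution is a bound $\sigma^2$ on the variance of their difference. Let $\delta$ be the indifference-zone parameter and $\alpha$ the allowed probability of incorrect selection. For every $\delta>0$ and every $\alpha$ below an absolute constant, the minimax expected sample size is
$$\frac{(1-2\alpha)\log((1-\alpha)/\alpha)}{h\tanh(h/2)},\qquad h=2\sinh^{-1}(\delta/\sigma),$$
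to within an absolute constant number of samples. This one formula covers the central limit, moderate deviation and large deviation regimes. It implies that giving up normality costs only a bounded number of samples as $\delta\rightarrow0$. We also show that this cost is of order $\delta^{-2}$ when $\alpha>1/(1+e^2)$, and that it is of that order at every $\alpha$ for procedures that remain valid under martingale dependence.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A ranking and selection (R\&S) procedure samples from simulated systems and tries to pick the one with the largest mean. In the indifference-zone formulation, the probability of incorrect selection (PIS) must be at most $\alpha$ whenever the best mean leads by at least $\delta$. For two Gaussian systems with known variance, the cheapest way to meet this requirement goes back to Wald \cite{Wald:1945}. Simulation output is rarely Gaussian, so we would like to know what the same guarantee costs without that assumption.

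Dong and Zhu \cite{Dong:2017} approach this question for two systems through three limits: the central limit regime ($\delta\rightarrow0$), the large deviation regime ($\alpha\rightarrow0$), and the moderate deviation regime (both). Each limit suggests its own sampling rule, and each rule has a drawback. The large deviation rule needs the rate function of the sample distribution. The other two need only variances, but they can miss the target before the limit is reached. In an example of \cite{Dong:2017} with rare Bernoulli successes, the central limit rule has a PIS above $0.1$ when $\alpha=0.01$.

We ask for a procedure that has $PIS\leq\alpha$ at the given $(\alpha,\delta)$ for \emph{every} distribution obeying a variance bound, and whose worst-case expected sample size is as small as possible. Some bound of this kind is needed, since otherwise no procedure has finite expected cost \cite{Glynn:2015}. For $\alpha$ below an absolute constant $\alpha_0$, we solve this problem to within a constant number of samples, uniformly in $\alpha$ and $\delta$ (Theorem \ref{th:main}).

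In the central limit regime, earlier work shows that normal-theory procedures become valid as $\delta\rightarrow0$ when the shape of the distribution is held fixed \cite{Kim:2006,Toscano:2015,Dong:2017}. Cho and Kallus \cite{Cho:2026} match the Gaussian sample complexity under another asymptotic notion of validity. Ramdas and Martinez-Taboada \cite{Ramdas:2026} use a bound on a moment of order above two to build finite-sample confidence intervals whose width is asymptotically the Gaussian one at each fixed distribution. These results do not address the worst case under a variance bound. The central limit theorem is not uniform over that class, which contains distributions whose mean comes entirely from events of probability of order $\delta^2$. One might therefore expect the worst case to cost a constant factor more than the Gaussian case. We show that it does when $\alpha>1/(1+e^2)\approx0.12$. For $\alpha\leq\alpha_0$, however, the extra cost stays bounded while the sample size grows like $\delta^{-2}$. We make these comparisons in \S\ref{sec:compare}.

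In the large deviation regime, Glynn and Juneja \cite{Glynn:2015} attain the order $\log(1/\alpha)$ under moment bounds, and Agrawal, Juneja and Glynn \cite{Agrawal:2020} attain the optimal leading constant at each instance under a bound on a raw moment. The leading constant in our formula rests on known ideas: two-point distributions minimize relative entropy for given means and variances \cite{Nishiyama:2020}, and logarithms of polynomials are the natural test statistics for moment classes \cite{Pandit:2006}. These ideas give our formula with an error of order $1+\delta^{-2}$ (\S\ref{sec:first}). At fixed $\alpha$, that error is as large as the sample size itself. Our main task is to reduce it to order one.

Finite-sample sequential guarantees under a variance bound are usually proved with nonnegative supermartingales \cite{Howard:2020,Wang:2023}, built from inequalities such as those of Delyon \cite{Delyon:2009} and Catoni \cite{Catoni:2012}. Such guarantees continue to hold when each sample distribution is chosen in view of the past. The same adaptive model underlies the minimax sequential tests of \cite{Fauss:2020}, which continue a line of work started by Huber \cite{Huber:1965}. We prove in \S\ref{sec:mart} that every procedure with this stronger validity loses order $\delta^{-2}$ samples, even on i.i.d.\ data. An optimal procedure must therefore use the fact that the samples are identically distributed. Ours uses it to cancel the mean overshoot at the stopping boundary (\S\ref{sec:cross}). The corrected diffusion approximation of Siegmund \cite{Siegmund:1979} accounts for this overshoot when the distribution is known, and Fischer and Ramdas \cite{Fischer:2024} avoid it by modifying the test martingale. We instead split the approach to the boundary into three legs of random heights, and let the overshoot of the first leg stand in for those of all three.

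\section{The Minimax Sample Size}
\label{sec:main}

At step $k$ we observe one sample from each system, $(X_{1,k},X_{2,k})$. The pairs are i.i.d. The two entries of a pair may be dependent, so common random numbers are allowed. Let $Y_k:=X_{1,k}-X_{2,k}$ have mean $\mu$ and variance $v$. We write $\mathcal F(\delta)$ for the set of all sample distributions with $|\mu|\geq\delta$ and $v\leq\sigma^2$.

A procedure consists of an almost surely finite stopping time $N$ and a decision $\xi\in\{+1,-1\}$, both possibly randomized. The decision $+1$ selects system 1, so $PIS=P(\xi\neq\mbox{sign}(\mu))$. For $0<\alpha<1/2$ we define
$$n(\alpha,\delta):=\inf\ \sup_{F\in\mathcal F(\delta)}E_F[N],$$
where the infimum is over procedures with $PIS\leq\alpha$ for every $F\in\mathcal F(\delta)$. We also write
$$A:=\log\frac{1-\alpha}{\alpha},\qquad d(\alpha):=(1-2\alpha)A,\qquad h:=2\sinh^{-1}(\delta/\sigma),\qquad I:=h\tanh(h/2).$$
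The following is our main result.

\begin{theorem}\label{th:main}
There are absolute constants $\alpha_0>0$ and $C<\infty$ such that, for all $\alpha\leq\alpha_0$ and all $\delta,\sigma>0$,
$$\frac{d(\alpha)}{I}\leq n(\alpha,\delta)\leq\frac{d(\alpha)}{I}+C.$$
\end{theorem}

By scaling, we take $\sigma=1$ from now on. Then $\tanh(h/2)=\delta/\sqrt{1+\delta^2}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also absolute. Our procedures look only at the $Y_k$'s. In our lower bounds we take $X_{2,k}\equiv0$ and specify only the distribution of $Y_k$.

\subsection{The Lower Bound and a First Procedure}
\label{sec:first}

We define two quadratic polynomials,
$$f(x):=\cosh h+\frac{\sinh h}{h}\,x+\kappa(x^2-h^2)~~~\mbox{ and }~~~g(x):=x-\gamma(x^2-h^2),$$
where
$$\kappa:=\frac{\cosh h-h/\sinh h}{2h^2}>0~~~\mbox{ and }~~~\gamma:=\frac{h\coth h-1}{2h^2}>0.$$

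\begin{lemma}\label{lm:quad}
For every $h>0$, we have $f>0$ and $\log f\geq g$ on $\mathbb R$. The function $\log f-g$ and its derivative vanish at $\pm h$.
\end{lemma}

The proof is in the appendix. For small $h$, $\kappa=1/3+O(h^2)$ and $\gamma=1/6+O(h^2)$. In the limit, the lemma becomes the inequality $\exp(x-x^2/6)\leq1+x+x^2/3$ of \cite{Delyon:2009}.

We rescale the samples to $\zeta_k:=hY_k/\sqrt{1+\delta^2}$, and drop the index for a generic sample. Then
\begin{equation}\label{eq:zeta}
E[\zeta]=I\,\frac{\mu}{\delta}~~~\mbox{ and }~~~h^2-E[\zeta^2]=\frac{h^2}{1+\delta^2}\left(1-v-(\mu^2-\delta^2)\right).
\end{equation}
As $\cosh h-\sinh h\tanh(h/2)=1$, we obtain
\begin{equation}\label{eq:fg}
\begin{aligned}
E[g(\zeta)]-I&=I\left(\frac\mu\delta-1\right)+\gamma\left(h^2-E[\zeta^2]\right),\\
1-E[f(-\zeta)]&=\frac{\sinh h}{h}\,I\left(\frac\mu\delta-1\right)+\kappa\left(h^2-E[\zeta^2]\right).
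\end{aligned}
\end{equation}

\begin{theorem}\label{th:first}
For all $\alpha<1/2$ and $\delta>0$,
$$\frac{d(\alpha)}{I}\leq n(\alpha,\delta)\leq\frac{d(\alpha)}{I}+C(1+\delta^{-2}).$$
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:first}]
Wald's inequality \cite{Wald:1945} states that a sequential test between two i.i.d.\ laws $F$ and $F'$ with both error probabilities at most $\alpha$ satisfies $E_F[N]\,\mbox{KL}(F\|F')\geq d(\alpha)$. The two distributions on $\{\pm\sqrt{1+\delta^2}\}$ with means $\pm\delta$ have variance one and relative entropy $I$. This gives the lower bound.

For the upper bound, let $g^*(x):=g(\min\{x,1/(2\gamma)\})$. This function is nondecreasing. It satisfies $g\leq g^*\leq\log f$, because $g$ is maximal at $1/(2\gamma)$ and $f$ increases on $[0,\infty)$. When $\mu=\delta$, \eqref{eq:zeta} and \eqref{eq:fg} give
$$E[g^*(\zeta)]\geq I~~~\mbox{ and }~~~E[\exp(g^*(-\zeta))]\leq1.$$
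Shifting the distribution upward preserves both inequalities, so they hold for all $\mu\geq\delta$.

We stop as soon as one of the sums $\sum_kg^*(\pm\zeta_k)$ reaches $\log(1/\alpha)$, and let $\xi$ be the corresponding sign. For $\mu\geq\delta$, the maximal inequality for nonnegative supermartingales gives $PIS\leq\alpha$, and Wald's identity gives $I\,E[N]\leq\log(1/\alpha)+\max g$. The case $\mu\leq-\delta$ is symmetric. Finally, $\log(1/\alpha)\leq d(\alpha)+C$, $\max g=1/(4\gamma)+\gamma h^2\leq C(1+h)$, and $(1+h)/I\leq C(1+\delta^{-2})$.
\end{proof}

Theorem \ref{th:first} proves Theorem \ref{th:main} when $h$ is bounded away from zero. For small $h$ our plan is as follows. We measure by a number $\Delta$ how far the sample distribution is from making \eqref{eq:fg} and Lemma \ref{lm:quad} tight. Evidence then accumulates faster by a factor $1+c\Delta$, which gains order $\Delta\log(1/\alpha)$ over the whole run. Against this, overshoot and skewness cause losses of order $\sqrt\Delta$, and these dominate when $\Delta$ is small. We will cancel both to first order. The remaining loss is $O(\Delta+h^2)$, and the gain pays for the $O(\Delta)$ part once $\log(1/\alpha)$ exceeds a constant.

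\subsection{Canceling the Overshoot}
\label{sec:cross}

Let $W_n$ be a random walk that starts at zero and has steps bounded by $5$ in absolute value. Let $B>60$ be a target level. A \emph{leg} of height $t$ starts from the current position. It ends when the walk has risen by at least $t$ (a success) or fallen by at least $60$ (a failure). Its overshoot $R$ is the rise minus $t$ on a success, and zero on a failure. We define the \emph{crossing rule} as follows.

\begin{enumerate}
\item[i)] Wait until $W_n\geq B-60$. Set $L:=B-W_n\in(55,60]$ and start an \emph{attempt}.
\item[ii)] Draw new independent $V_1,V_2,V_3$, uniform on $[0,1]$, and set
$$t_1=L/3+V_1-V_2,\qquad t_2=L/3+V_2-V_3,\qquad t_3=L/3+V_3-V_1.$$
\item[iii)] Run three consecutive legs of heights $t_1$, $t_2$ and $t_3-3R_1$, where $R_i$ is the overshoot of leg $i$. If a leg fails, end the attempt and return to i). If all three succeed, stop.
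\end{enumerate}

All heights lie in $[2,21]$, and a failed attempt leaves the walk below $B-60$. As $t_1+t_2+t_3=L$, the rule stops at the position
$$B+Z,~~~\mbox{ where }Z:=R_2+R_3-2R_1\in[-10,10].$$
The walk is at most $B+10$ up to and including the stopping time, and at least $B-125$ throughout any attempt.

We analyze the rule under the following assumption on the step $\eta$. Here $\rho_0$ is a sufficiently small absolute constant.

\begin{assumption}\label{ass:step}
$|\eta|\leq5$, $E[\eta^2]>0$, $|E[\eta]|\leq E[\eta^2]$, and $E[\eta^4]\leq\rho E[\eta^2]$ for some $\rho\leq\rho_0$.
\end{assumption}

\begin{lemma}\label{lm:leg}
Under Assumption \ref{ass:step}, a leg of any height $t\in[2,21]$ succeeds with probability at least $c$, and its overshoot satisfies $E[R^2]\leq C\rho$.
\end{lemma}

Overshoot bounds of this type are due to Lorden \cite{Lorden:1970} and Mogulskii \cite{Mogulskii:1973}. We prove the version we need in the appendix. The mean of a single overshoot can be of order $\sqrt\rho$. The next lemma shows that this term is absent from $Z$, even for lattice steps.

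\begin{lemma}\label{lm:attempt}
Under Assumption \ref{ass:step}, for every $L\in(55,60]$, the event $\mathcal S$ that an attempt succeeds satisfies
$$P(\mathcal S)\geq c,\qquad E[Z^2;\mathcal S]\leq C\rho,\qquad|E[Z;\mathcal S]|\leq C\rho.$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:attempt}]
The first two bounds follow from Lemma \ref{lm:leg} and the strong Markov property. Let $a(t)$ be the success probability of a leg of height $t$, and let $b(t)$ be its mean overshoot. Then $a$ is nonincreasing with values in $[0,1]$, and $\bar b:=\sup_{[2,21]}b\leq C\sqrt\rho$. The law of $(t_1,t_2,t_3)$ is invariant under cyclic shifts, so
$$T:=E[b(t_1)a(t_2)a(t_3)]=E[a(t_1)b(t_2)a(t_3)]=E[a(t_1)a(t_2)b(t_3)].$$
Let $\mathcal S_1$ be the event that the first leg succeeds. Then
\begin{eqnarray*}
E[R_1;\mathcal S]&=&E[R_1\,a(t_2)\,a(t_3-3R_1)],\\
E[R_2;\mathcal S]&=&E[b(t_2)\,a(t_3-3R_1);\mathcal S_1],\\
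E[R_3;\mathcal S]&=&E[a(t_2)\,b(t_3-3R_1);\mathcal S_1].
\end{eqnarray*}
Each right-hand side becomes $T$ if we delete the shift $3R_1$. To bound the effect of the shift, we condition on $V_1$, $V_2$ and the first leg. Then $V_3$ is still uniform on $[0,1]$, and $y:=3R_1$ is fixed. As $a$ is monotone,
$$\int_0^1|a(t_3-y)-a(t_3)|\,dV_3\leq y.$$
Thus the first two expressions differ from $T$ by at most $3E[R_1^2]$ and $3\bar bE[R_1]$, respectively.

In the third expression, suppose $y\leq1$ and substitute $V_3+y$ for $V_3$. This moves the shift from the argument of $b$ to that of $a$, which costs at most $y\bar b$ by monotonicity. It also changes the range of integration by two intervals of length $y$. So the integral changes by at most $3y\bar b$. This bound is trivial for $y>1$. Hence the third expression differs from $T$ by at most $9\bar bE[R_1]$.

All three are therefore $T+O(\rho)$, and $T$ cancels in $R_2+R_3-2R_1$.
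\end{proof}

\subsection{The Optimal Procedure}
\label{sec:proc}

Let $z_k:=\max\{-3,\min\{\zeta_k,3\}\}$. For $z\in[-3,3]$ we write $u:=z^2-h^2$ and define the score
$$s(z):=z-\gamma u+u^2/600.$$
Given the target level $B$, we set
$$\beta:=\frac1{1+e^B},\qquad r:=1-2\beta,\qquad p:=\frac\beta r,\qquad q:=\frac{\beta(1-\beta)}{r^2},$$
and define the corrected score
$$w(z):=s(z)+p\,\big(s(z)+s(-z)\big)+q\,z^3/3.$$
The coefficients $p$ and $q$ are chosen to cancel the effect of skewness.

The procedure applies the crossing rule with target $B$ to each of the two walks
$$W_n^+:=\sum_{k=1}^nw(z_k)~~~\mbox{ and }~~~W_n^-:=\sum_{k=1}^nw(-z_k),$$
using independent uniform variables for the two. We let $N$ be the first time that either rule stops, and $\xi$ the sign of that rule. A fair coin breaks ties.

To describe the scores, let $\omega(\zeta):=(\zeta^2-h^2)^2$ for $|\zeta|\leq3$ and $\omega(\zeta):=\zeta^2$ otherwise. For a distribution with $\delta\leq\mu\leq2\delta$ and $v\leq1$, we define
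$$\Delta:=\left(\frac\mu\delta-1\right)+(1-v)+\frac{E[\omega(\zeta)]}{h^2}~~~\mbox{ and }~~~\rho:=\Delta+h^2.$$

\begin{lemma}\label{lm:score}
Suppose $h$ and $\beta$ are smaller than an absolute constant. Then $w$ is increasing on $[-3,3]$, and $|s|,|w|\leq5$ there. If $\delta\leq\mu\leq2\delta$ and $v\leq1$, then
\begin{equation}\label{eq:gain}
E[s(z)]-I\asymp h^2\Delta~~~\mbox{ and }~~~1-E[\exp(s(-z))]\asymp h^2\Delta,
\end{equation}
and
\begin{equation}\label{eq:mom}
E[z^2]\leq2h^2,\qquad E[z]=h^2/2+O(h^2\rho),\qquad|E[u]|+E[u^2]+E[z^4]=O(h^2\rho).
\end{equation}
\end{lemma}

The proof is in the appendix. The following theorem gives the performance of the procedure.

\begin{theorem}\label{th:proc}
There are absolute constants $h_0$, $B_0$ and $C_0$ such that, for $h\leq h_0$, $B\geq B_0$ and every $F\in\mathcal F(\delta)$,
$$PIS\leq\beta(1+C_0h^2)~~~\mbox{ and }~~~I\,E[N]\leq d(\beta)+C_0h^2.$$
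\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\alpha_0:=1/(1+e^{B_0})$. By Theorem \ref{th:first}, only the upper bound for $h\leq h_0$ remains. We apply Theorem \ref{th:proc} with $\beta=\alpha/(1+C_0h^2)$, so that $PIS\leq\alpha$. As $|xd'(x)|\leq2$ on $(0,1/2)$, we have $d(\beta)\leq d(\alpha)+2C_0h^2$. Thus $E[N]\leq d(\alpha)/I+3C_0h^2/I$, and $h^2/I$ is bounded for $h\leq h_0$.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:proc}}

By symmetry we assume $\mu\geq\delta$. Note that $d(\beta)=rB$. From the definitions,
\begin{equation}\label{eq:close}
|s(z)-z|\leq C(z^2+h^2)~~~\mbox{ and }~~~|w(z)-s(z)|\leq C\beta(z^2+h^2).
\end{equation}
We split the proof according to a small constant $\Delta_0\in(0,1)$. We choose $\Delta_0$ and $h_0$ first, and $B_0$ afterward. The constants $c$ and $C$ below do not depend on these choices, provided that $\Delta_0$, $h_0$ and $1/B_0$ are small enough. We repeatedly use that $\sqrt\beta\,B^3$ is bounded.

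\medskip
\noindent\textbf{Case 1: $\mu>2\delta$, or $\mu\leq2\delta$ and $\Delta\geq\Delta_0$.}
Suppose first that $\mu\leq2\delta$, and let $M(\theta):=E[\exp(\theta w(-z))]$. For large $B$, \eqref{eq:gain}--\eqref{eq:close} give
$$E[w(z)]\geq I+ch^2\Delta_0,\qquad M(1)\leq1-ch^2\Delta_0,\qquad 0\leq M''\leq Ch^2\mbox{ on }[0,2].$$
As $M(0)=1>M(1)$, $M'$ is negative somewhere in $(0,1)$, so $M'\leq Ch^2$ on $[1,2]$. Hence there is $\epsilon>0$, depending only on $\Delta_0$, such that
$$E[w(z)]\geq(1+\epsilon)I~~~\mbox{ and }~~~M(1+\epsilon)\leq1.$$
If $\mu>2\delta$, we shift the distribution down to mean $2\delta$, where $\Delta\geq1$. As $w$ is increasing, the two inequalities carry over to the original distribution.

The maximal inequality and Wald's identity now give
$$PIS\leq P\left(\sup_nW_n^-\geq B-10\right)\leq e^{-(1+\epsilon)(B-10)}~~~\mbox{ and }~~~I\,E[N]\leq\frac{B+10}{1+\epsilon}.$$
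For large $B$ these are at most $\beta$ and $rB$, respectively.

\medskip
\noindent\textbf{Case 2: $\mu\leq2\delta$ and $\Delta<\Delta_0$.}
Now $\rho\leq\Delta_0+h_0^2$ is small. We write
$$S^\pm:=\sum_{k=1}^Ns(\pm z_k),\qquad D:=S^++S^-,\qquad K:=\sum_{k=1}^Nz_k^3/3,$$
so that $W_N^\pm=S^\pm+pD\pm qK$. Let $Z:=W_N^\xi-B$. We abbreviate the events $\{\xi=\pm1\}$ by $+$ and $-$. In particular, $PIS=P(-)$.

\medskip
\noindent\emph{Step 1: A change of measure.}
By \eqref{eq:mom} and the Cauchy--Schwarz inequality, $E[|z|^3]=O(h^2\sqrt\rho)$. Hence
$$m:=\frac{E[z^3]}{3h^2}=O(\sqrt\rho)~~~\mbox{ and }~~~E[s(-z)^2]=h^2(1+O(\sqrt\rho)).$$
Now let $M(\theta):=E[\exp(\theta s(-z))]$. Then $M''\asymp h^2$ on $[0,2]$. So $(M(\theta)-1)/\theta=\int_0^1M'(\theta t)\,dt$ has derivative of order $h^2$ on $[1,2]$. By \eqref{eq:gain}, there is $\theta\in[1,2]$ with
\begin{equation}\label{eq:theta}
M(\theta)=1~~~\mbox{ and }~~~\theta-1\asymp\Delta.
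\end{equation}
Let $Q$ be the law under which the samples are i.i.d.\ with density $\exp(\theta s(-z))$ relative to $F$, with the auxiliary randomness unchanged. We keep $P$ and $E$ for the original law. The density equals $1-\theta z+O(z^2+h^2)$, so \eqref{eq:mom} gives
\begin{gather*}
E_Q[z]=-h^2/2+O(h^2\sqrt\rho),\qquad E_Q[u]=-3h^2m+O(h^2\rho),\\
E_Q[z^3]=3h^2m+O(h^2\rho),\qquad E_Q[u^2]+E_Q[z^4]=O(h^2\rho).
\end{gather*}
The summands of $D$ are $-2\gamma u+u^2/300$, and $\gamma=1/6+O(h^2)$. Therefore, up to errors $O(h^2\rho)$, the summands of $D$ and $K$ have the following means:
\begin{equation}\label{eq:table}
\begin{array}{c|cc}
&\mbox{under }P&\mbox{under }Q\\ \hline
D&0&h^2m\\
K&h^2m&h^2m
\end{array}
\end{equation}
Their second moments are $O(h^2\rho)$ under both laws.

Similarly, up to errors $O(h^2\sqrt\rho)$, the variables $s(\pm z)$ and $w(\pm z)$ have mean $\pm h^2/2$ under $P$, mean $\mp h^2/2$ under $Q$, and second moment $h^2$ under both. Their fourth moments are $O(h^2\rho)$. Thus both walks satisfy Assumption \ref{ass:step} under both laws, with $C\rho$ in place of $\rho$.

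\medskip
\noindent\emph{Step 2: Second moments.}
Under $P$, the walk $W^+$ has drift at least $h^2/4$ and is at most $B+10$ up to time $N$. So $E[N]\leq CB/h^2$. By Wald's second identity, $W_N^+-NE[w(z)]$ has second moment at most $CB$. As $W_N^+\leq B+10$, it follows that $E[N^2]\leq CB^2/h^4$. The same bounds hold under $Q$, by using $W^-$. Centering the summands of $D$ and $K$ and applying Wald's second identity again, we get
\begin{equation}\label{eq:DK}
E[D^2+K^2]+E_Q[D^2+K^2]\leq CB^2\rho.
\end{equation}
As $N$ is finite under both laws, $dQ/dP=\exp(\theta S^-)$ on the events determined by time $N$.

\medskip
\noindent\emph{Step 3: The overshoot.}
One rule may stop while the other is in the middle of an attempt. This can happen only on the event
$$\mathcal E:=\{W_N^+\geq B-125\mbox{ and }W_N^-\geq B-125\}.$$
On $\mathcal E$ we have $(1+2p)D\geq2B-250$, so $D\geq B$. Thus $Q(\mathcal E)\leq C\rho$ by \eqref{eq:DK}.

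Also by \eqref{eq:DK}, $P(p|D|+q|K|>1)\leq C\beta^2B^2\rho\leq C\beta\rho$. Outside this event, $W_N^-\geq B-125$ implies $S^-\geq B-126$, and hence $dP/dQ\leq C\beta$. Applying this to the events $-$ and $\mathcal E$ gives
\begin{equation}\label{eq:rough}
P(-)\leq C\beta~~~\mbox{ and }~~~P(\mathcal E)\leq C\beta\rho.
\end{equation}

Let each rule continue past time $N$ on further samples. Let $\mathcal G_\pm$ be the event that rule $\pm$ has a successful attempt that starts before $N$, and let $Z^\pm$ be the value of $R_2+R_3-2R_1$ in that attempt. Whether an attempt starts before $N$ is known when it starts, and each rule has at most one successful attempt. So we may apply Lemma \ref{lm:attempt} conditionally at the start of each attempt and sum over attempts. This gives
$$|E[Z^\pm;\mathcal G_\pm]|+E[(Z^\pm)^2;\mathcal G_\pm]\leq C\rho\,P(\mathcal G_\pm),$$
and the same under $Q$. The event $\mathcal G_\pm$ contains $\{\xi=\pm1\}$, where $Z^\pm=Z$, and the rest of it lies in $\mathcal E$. As $|Z^\pm|\leq10$, \eqref{eq:rough} and the bound on $Q(\mathcal E)$ yield
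\begin{equation}\label{eq:Z}
|E[Z;-]|+E[Z^2;-]\leq C\beta\rho~~~\mbox{ and }~~~|E[Z;+]|+E[Z^2]+E_Q[Z^2]\leq C\rho.
\end{equation}

\medskip
\noindent\emph{Step 4: The skewness.}
Let $x:=S^-+\xi B$. Then
\begin{equation}\label{eq:x}
x=Z-pD+qK~\mbox{ on }-,\qquad x=-Z+(1+p)D+qK~\mbox{ on }+.
\end{equation}
By \eqref{eq:DK} and \eqref{eq:Z},
\begin{equation}\label{eq:x2}
E[x^2;-]\leq C\beta\rho~~~\mbox{ and }~~~E[x^2]+E_Q[x^2]\leq CB^2\rho.
\end{equation}
Let $\nu:=e^{-\theta B}$. By \eqref{eq:theta}, $\nu\leq2\beta$ and $\nu=\beta/(1-\beta)+O(\beta B\rho)$. The change of measure reads
\begin{equation}\label{eq:com}
\nu\,dQ=e^{\theta x}dP~\mbox{ on }-,\qquad dQ=\nu e^{\theta x}dP~\mbox{ on }+.
\end{equation}
As $|e^t-1|\leq|t|(1+e^t)$, for $G\in\{1,D,K\}$ we have
\begin{eqnarray}
|\nu E_Q[G;-]-E[G;-]|&\leq&2E[|Gx|;-]+2\nu E_Q[|Gx|],\label{eq:t1}\\
|E_Q[G;+]-\nu E[G;+]|&\leq&2E[|Gx|]+2E_Q[|Gx|].\label{eq:t2}
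\end{eqnarray}

For $G=1$ both right-hand sides are $O(B\sqrt\rho)$. Solving the two linear relations shows that $P(-)$ and $Q(+)$ are both $\beta+O(B\sqrt\rho)$. Wald's identity for $S^-=x-\xi B$ then shows that $h^2E[N]$ and $h^2E_Q[N]$ are both $2rB+O(B^2\sqrt\rho)$. Let $\chi:=2rBm=O(B\sqrt\rho)$. By \eqref{eq:table} and Wald's identity, up to errors $O(B^2\rho)$,
\begin{equation}\label{eq:means}
E[D]=0~~~\mbox{ and }~~~E_Q[D]=E[K]=E_Q[K]=\chi.
\end{equation}

For $G\in\{D,K\}$, we apply the Cauchy--Schwarz inequality with \eqref{eq:DK} and \eqref{eq:x2}. The right-hand side of \eqref{eq:t1} is $O(\sqrt\beta B\rho+\beta B^2\rho)=O(\rho)$, and that of \eqref{eq:t2} is $O(B^2\rho)$. Adding $\nu$ times the second relation to the first gives
$$(1-\nu^2)E[G;-]=\nu E_Q[G]-\nu^2E[G]+O(\rho).$$
We substitute \eqref{eq:means} and the expansion of $\nu$. Every error this introduces carries a factor $\beta$, so
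\begin{equation}\label{eq:sides}
\begin{aligned}
E[D;-]&=\frac{\beta(1-\beta)}{r}\chi+O(\rho),&\qquad E[K;-]&=\beta\chi+O(\rho),\\
E[D;+]&=-\frac{\beta(1-\beta)}{r}\chi+O(B^2\rho),&E[K;+]&=(1-\beta)\chi+O(B^2\rho).
\end{aligned}
\end{equation}
The second line follows from the first and \eqref{eq:means}.

We now insert \eqref{eq:Z} and \eqref{eq:sides} into \eqref{eq:x}. As $1+p=(1-\beta)/r$, the coefficients of $\chi$ on $-$ and on $+$ are
$$-p\,\frac{\beta(1-\beta)}r+q\beta=0~~~\mbox{ and }~~~-(1+p)\frac{\beta(1-\beta)}r+q(1-\beta)=0.$$
As $p,q=O(\beta)$, we conclude that
\begin{equation}\label{eq:cancel}
E[x;-]=O(\beta\rho)~~~\mbox{ and }~~~E[x;+]=O(B^2\rho).
\end{equation}
Moreover, $S^+-\xi B$ equals $Z-pD-qK$ on $+$ and $D-x$ on $-$. In its mean, the coefficient of $\chi$ is $(1+p)\beta(1-\beta)/r-q(1-\beta)=0$, and each error $O(B^2\rho)$ is multiplied by $p$ or $q$. Thus
\begin{equation}\label{eq:Splus}
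E[S^+]=B(1-2P(-))+O(\rho).
\end{equation}

\medskip
\noindent\emph{Step 5: The probability of incorrect selection.}
As $Q$ has total mass one, \eqref{eq:com} gives
$$\nu=E[e^{\theta x};-]+\nu^2E[e^{\theta x};+].$$
We expand the exponentials using $0\leq e^t-1-t\leq t^2(1+e^t)$. The linear terms are $O(\beta\rho)$ by \eqref{eq:cancel}. The remainder is nonnegative. By \eqref{eq:com} and \eqref{eq:x2}, it is at most
$$4\left(E[x^2;-]+\nu^2E[x^2]+\nu E_Q[x^2]\right)\leq C\beta B^2\rho.$$
Solving for $P(-)$, we obtain
\begin{equation}\label{eq:pis}
\beta-C\beta B^2\rho\leq P(-)\leq\frac1{1+e^{\theta B}}+C\beta\rho.
\end{equation}
The derivative of $\log(1+e^t)$ is at least $1/2$ for $t\geq0$. So by \eqref{eq:theta},
$$PIS\leq\beta\left(e^{-c\Delta B}+C\Delta+Ch^2\right).$$
We choose $\Delta_0$ with $C\Delta_0\leq1/2$, and then $B_0$ with $e^{-c\Delta_0B_0}\leq1/2$. The convex function $e^{-c\Delta B}+C\Delta$ is then at most one at both ends of $[0,\Delta_0]$, and hence on all of it. This proves the bound on the PIS.

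\medskip
\noindent\emph{Step 6: The sample size.}
By \eqref{eq:Splus} and the lower bound in \eqref{eq:pis}, $E[S^+]\leq rB+C\rho$. Wald's identity and \eqref{eq:gain} give
$$(1+c\Delta)\,I\,E[N]\leq rB+C\Delta+Ch^2.$$
Once $crB\geq C$, the right-hand side is at most $(1+c\Delta)(rB+Ch^2)$. This completes the proof.\qed

\section{Comparison with the Gaussian Case}
\label{sec:compare}

Let $n_G(\alpha,\delta)$ be defined like $n(\alpha,\delta)$, but with $Y_k$ known to be Gaussian with variance one. Then
$$\frac{d(\alpha)}{2\delta^2}\leq n_G(\alpha,\delta)\leq\frac{d(\alpha)}{2\delta^2}+1.$$
The lower bound is Wald's inequality. For the upper bound, we join the partial sums by independent Brownian bridges and stop when the resulting Brownian motion hits $\pm A/(2\delta)$. The PIS is at most $\alpha$, and the mean hitting time is at most $d(\alpha)/(2\delta^2)$.

\subsection{The Three Regimes}

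For $\delta\leq1$ we have $1/I=1/(2\delta^2)+1/3+O(\delta^2)$. So for $\alpha\leq\alpha_0$, Theorem \ref{th:main} gives
$$n(\alpha,\delta)-n_G(\alpha,\delta)=\frac13\log(1/\alpha)+O\left(1+\delta^2\log(1/\alpha)\right).$$
We can now read off the three regimes of \cite{Dong:2017}.
i) In the central limit regime, the difference $n-n_G$ stays bounded.
ii) In the moderate deviation regime, $n/n_G\rightarrow1$ whatever the relative rates of $\alpha$ and $\delta$. At the rates considered in \cite{Dong:2017}, $\delta\log(1/\alpha)\rightarrow0$, and the difference is $\frac13\log(1/\alpha)+O(1)$.
iii) In the large deviation regime, $n=\log(1/\alpha)/I+O(1)$, and $n/n_G\rightarrow2\delta^2/I=(\sinh h)/h>1$.

The equal-allocation moderate deviation rule of \cite{Dong:2017} takes $2\log(1/\alpha)/\delta^2$ pairs, which is about four times $n$. This factor is the classical saving of Wald's test over a fixed sample size. Theorem \ref{th:main} shows that all of it survives when we drop normality and insist on a finite-sample guarantee.

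\begin{remark}
Suppose instead that the systems are independent, have variance bounds $\sigma_1^2$ and $\sigma_2^2$, and may be sampled adaptively one at a time. For Gaussian systems with gap $\delta$, moving mean $i$ by $2\delta\sigma_i/(\sigma_1+\sigma_2)$ reverses the gap. It costs relative entropy $2\delta^2/(\sigma_1+\sigma_2)^2$ per sample from either system. Wald's argument therefore bounds the expected total number of samples below by $(\sigma_1+\sigma_2)^2d(\alpha)/(2\delta^2)$. Conversely, we may apply Theorem \ref{th:main} to differences of averages of $k_1$ and $k_2$ samples. If $k_1/k_2=\sigma_1/\sigma_2$, this meets the Gaussian bound up to $O((k_1+k_2)\log(1/\alpha))$ samples for small $\delta$. For arbitrary $\sigma_1/\sigma_2$, rational approximation meets it up to a factor $1+o(1)$ as $\delta\rightarrow0$, uniformly in $\alpha\leq\alpha_0$.
\end{remark}

\subsection{Larger Error Probabilities}

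The next theorem shows that Theorem \ref{th:main} needs a restriction on $\alpha$.

\begin{theorem}\label{th:large}
For all $\alpha<1/2$ and $\delta>0$, $n(\alpha,\delta)\geq(1-2\alpha)/\delta^2$. In particular, if $\alpha>1/(1+e^2)$, then
$$\liminf_{\delta\rightarrow0}\frac{n(\alpha,\delta)}{n_G(\alpha,\delta)}\geq\frac2A>1.$$
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:large}]
Let $\pi:=\delta^2/(1+\delta^2)$. Under $F_\pm$, let $Y_k=\pm\delta/\pi$ with probability $\pi$, and $Y_k=0$ otherwise. These distributions have means $\pm\delta$ and variance one. The probability of stopping after seeing only zeros is the same under both. It is at most the sum of the two error probabilities, and hence at most $2\alpha$. So a nonzero sample is seen with probability at least $1-2\alpha$. This probability is at most $\pi E[N]$.
\end{proof}

\begin{remark}
Thus the Gaussian distribution is asymptotically least favorable in the central limit regime for all small $\alpha$, but not for $\alpha>1/(1+e^2)$. We have not located the transition. Our proof gives a very small $\alpha_0$, and the constants in the procedure were chosen to simplify the analysis. In particular, we do not know whether $n/n_G\rightarrow1$ at $\alpha=0.05$. We also leave open the case of more than two systems.
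\end{remark}

\subsection{Procedures Based on Martingales}
\label{sec:mart}

We call a procedure \emph{martingale-valid} if $PIS\leq\alpha$ whenever each $Y_k$ has, given the past, conditional mean $\mu$ with $|\mu|\geq\delta$ and conditional variance at most one. The procedure of \S\ref{sec:first} is martingale-valid, and so are tests obtained from the confidence sequences of \cite{Wang:2023}. The following theorem shows that no such procedure attains the bound of Theorem \ref{th:main}, even if we count its samples only on i.i.d.\ data.

\begin{theorem}\label{th:mart}
For every $\alpha<1/2$ there is $c_\alpha>0$ with the following property. For all small enough $\delta$, there is an i.i.d.\ law $F\in\mathcal F(\delta)$ under which every martingale-valid procedure has
$$E_F[N]\geq\frac{d(\alpha)+c_\alpha}{2\delta^2}.$$
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:mart}]
We take $\epsilon<\min\{1/8,A\}$ small depending on $\alpha$, then $\lambda\in(0,1)$ small depending on $\alpha$ and $\epsilon$, and finally $\delta$ small. Let $J:=\epsilon/(2\delta)$ and $b:=(1-\lambda\epsilon^2/4)^{1/2}$. For $\pi_++\pi_-\leq1$, let $F(\mu;\pi_+,\pi_-)$ put mass $\lambda\delta^2\pi_\pm$ on $\pm J$, and split the remaining mass between $\pm b$ so that the mean is $\mu$. Its second moment is at most one. We call the values $\pm J$ jumps. With $\pi:=e^\epsilon/(1+e^\epsilon)$, we set
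$$F:=F(\delta;\pi,1-\pi),\qquad F_1:=F(-\delta;1-\pi,\pi),\qquad F_0:=F(-\delta;0,1-\pi).$$

Under $P$, the samples are i.i.d.\ from $F$. We define a second law $P'$ and the log likelihood ratio $\ell_n$ of $P$ to $P'$ recursively. We call step $n+1$ \emph{high} if $\ell_n\geq A-\epsilon/2$. Under $P'$, high steps are drawn from $F_0$ and other steps from $F_1$. A martingale-valid procedure has $P'(\xi=1)\leq\alpha$.

The value $J$ at a high step is impossible under $P'$. Let $\mathcal R$ be the event that this occurs by time $N$. We modify the procedure to stop at that step with $\xi=1$, and we leave $\ell$ unchanged at that step. The modification increases neither $N$ nor the two error probabilities. Let $T:=\delta^2E[N]$, and let $T_0$ be $\delta^2$ times the expected number of high steps up to $N$. We may assume that $T\leq d(\alpha)$, since otherwise there is nothing to prove.

We first derive a form of Wald's inequality with a remainder. Let $\phi(t):=t-1+e^{-t}\geq0$ and $\Phi:=E[\phi(\ell_N-\xi A);\mathcal R^c]$. We have
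$$E[e^{\xi A-\ell_N};\mathcal R^c]\leq e^A\alpha+e^{-A}(1-\alpha)=1.$$
Also $E[\xi]\geq1-2\alpha$, and $\ell_N-\xi A\geq-\epsilon/2$ on $\mathcal R$. Together these give
\begin{equation}\label{eq:wald}
E[\ell_N]+(1+\epsilon/2)P(\mathcal R)\geq d(\alpha)+\Phi.
\end{equation}

We next bound the contribution of each step to the left-hand side. Two distributions on $\pm b$ with means $m_1,m_2=O(\delta)$ have relative entropy $(m_1-m_2)^2/(2b^2)+o(\delta^2)$. Let $\tau:=\tanh(\epsilon/2)\geq\epsilon/2-\epsilon^3/24$. Up to $o(\delta^2)$, a step that is not high contributes $\delta^2$ times
$$\frac{(2-\lambda\epsilon\tau)^2}{2b^2}+\lambda\epsilon\tau=2+\lambda\left(\frac{\epsilon^2}2-\epsilon\tau\right)+O(\lambda^2),$$
and a high step contributes $\delta^2$ times
$$\frac{(2-\lambda\epsilon\pi/2)^2}{2b^2}-\lambda\pi+\left(1+\frac\epsilon2\right)\lambda\pi=2+\lambda\left(\frac{\epsilon^2}2-\frac{\epsilon\pi}2\right)+O(\lambda^2).$$
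Here the term $-\lambda\pi$ comes from the different total masses that $F$ and $F_0$ put on $\pm b$. For small $\lambda$ and $\delta$, \eqref{eq:wald} thus implies
\begin{equation}\label{eq:T}
(2+\lambda\epsilon^4)\,T\geq d(\alpha)+\Phi+\lambda\epsilon T_0/8.
\end{equation}

We claim that $\Phi\geq c\epsilon^2$ or $T_0\geq c\epsilon^2$. Let $\mathcal G$ be the event that $\xi=1$ and no jump occurs by time $N$. Then $P(\mathcal G)\geq1/2-\lambda T\geq0.4$. If $P(\mathcal G,\ \ell_N<A-\epsilon/8)\geq0.2$, then $\Phi\geq0.2\,\phi(-\epsilon/8)\geq c\epsilon^2$.

Otherwise, $P(\mathcal G,\ \ell_N\geq A-\epsilon/8)\geq0.2$. Let $N_0$ be the first time that $\ell_n\geq A-\epsilon/4$. The increments of $\ell$, set to zero at jumps, are bounded by $3\delta$ and have conditional mean $O(\delta^2)$. By Doob's inequality, if $c$ is small, then with probability at least $0.9$ their partial sums over the $\lfloor c\epsilon^2/\delta^2\rfloor$ steps after $N_0$ stay within $\epsilon/16$ of zero. Both events occur with probability at least $0.1$. In that case $\ell$ cannot leave $[A-\epsilon/2,A-\epsilon/8)$ during these steps, so all of them are high and come before $N$. Hence $T_0\geq c\epsilon^2$, which proves the claim.

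By \eqref{eq:T}, $2T\geq d(\alpha)+\lambda\epsilon^3(c-\epsilon d(\alpha))$. Choosing $\epsilon\leq c/(2d(\alpha))$ completes the proof.
\end{proof}

\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lm:quad}]
The discriminant of $f$ is $1/\sinh^2h-1/h^2<0$, so $f>0$. We have $f(\pm h)=e^{\pm h}$ and $g(\pm h)=\pm h$. Moreover,
$$f'(h)=\frac{e^h}h-\frac1{\sinh h}=e^h\left(1-\coth h+\frac1h\right)=f(h)g'(h).$$
The same identity holds at $-h$, because the coefficients of $f$ and $g$ are even in $h$. Thus $\psi:=\log f-g$ and $\psi'$ vanish at $\pm h$. By Rolle's theorem, $\psi'$ has a third zero in $(-h,h)$. Now $f\psi'=f'-fg'$ is a cubic with leading coefficient $2\gamma\kappa>0$. So these are all the zeros of $\psi'$, and its signs from left to right are $-,+,-,+$. The minimum of $\psi$ is therefore $\psi(\pm h)=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:leg}]
Let $S_n$ be the displacement since the start of the leg, let $T$ be the duration of the leg, and let $v_\eta:=E[\eta^2]$. Then $E[T]<\infty$ and $E[|\eta|^3]\leq v_\eta\sqrt\rho$. For small $\rho_0$,
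$$E[e^{3\eta}]\geq1-3v_\eta+\tfrac92v_\eta-\tfrac92v_\eta\sqrt\rho\geq1.$$
Optional stopping gives $1\leq e^{78}P(\mbox{success})+e^{-180}$, which proves the first claim.

For the overshoot, we first reduce to steps with mean zero. Let $M(\lambda):=E[e^{\lambda\eta}]$. For $|\lambda|\leq2$, $M'(\lambda)=E[\eta]+\lambda v_\eta+O(v_\eta\sqrt\rho)$. So $M$ attains its minimum at some $\lambda\in(-2,2)$, where $M(\lambda)\leq1$. Under the tilted law with density $e^{\lambda\eta}/M(\lambda)$, the steps have mean zero and satisfy $E[\eta^4]\leq C\rho E[\eta^2]$. At time $T$, the density of the original law relative to the tilted one is $e^{-\lambda S_T}M(\lambda)^T\leq C$. Hence we may assume $E[\eta]=0$. The rest of the argument does not need $\rho$ to be small.

Let $H(y)$ be the expected number of times $n<T$ with $S_n\geq t-y$. Fix $y\geq\sqrt{2\rho}$, so that $E[\eta^2;|\eta|\leq y]\geq v_\eta/2$. Let $\varphi$ be the convex $C^1$ function that is zero on $(-\infty,-2y]$, has second derivative $2$ on $(-2y,y)$, and is linear afterward. Then $\varphi(S_n-t)$ is a nonnegative submartingale. Its conditional mean increment is at least $v_\eta/2$ when $S_n-t\in[-y,0)$. As $\varphi(S_T-t)\leq4y^2+6yR$, optional stopping gives
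$$H(y)\leq\left(8y^2+12yE[R]\right)/v_\eta.$$
The overshoot is at most the size of the last step, and that step must cover the remaining distance to $t$. Therefore
$$E[R^2]\leq E\left[\eta^2H\left(\max\{|\eta|,\sqrt{2\rho}\}\right)\right]\leq24\rho+12\sqrt{3\rho}\,E[R].$$
As $E[R]\leq E[R^2]^{1/2}$, this implies $E[R^2]\leq C\rho$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:score}]
As $h,\beta\rightarrow0$, both $s$ and $w$ converge in $C^1[-3,3]$ to $s_0(z):=z-z^2/6+z^4/600$. We have $s_0'\geq0.18$ on $[-3,3]$, $s_0(-3)=-4.365$ and $s_0(3)=1.635$. This proves the first claim.

We next show that, for small $h$ and all real $\zeta$,
\begin{equation}\label{eq:sandwich}
s(z)-g(\zeta)\asymp\omega(\zeta)~~~\mbox{ and }~~~f(\zeta)-e^{s(z)}\asymp\omega(\zeta).
\end{equation}
Suppose $|\zeta|\leq3$. Then $z=\zeta$ and $s-g=\omega/600$. By Lemma \ref{lm:quad}, $\psi(\zeta)/(\zeta^2-h^2)^2$ is the divided difference of $\psi=\log f-g$ at the nodes $h,h,-h,-h,\zeta$. It is therefore jointly continuous in $(h,\zeta)$, including at $h=0$. When $h=0$, $\psi'(\zeta)=\zeta^3/(9f(\zeta))$ and $f\leq7$ on $[-3,3]$, so $\psi(\zeta)\geq\zeta^4/252$. Hence $\omega/300\leq\psi\leq C\omega$ for small $h$. This gives $\log f-s\asymp\omega$, and \eqref{eq:sandwich} follows because $s$ is bounded.

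Suppose $|\zeta|>3$. After division by $\zeta^2$, both differences in \eqref{eq:sandwich} extend continuously in $(h,1/\zeta)$ to $h=0$ and $1/\zeta\in[-1/3,1/3]$. It suffices to check that they are positive at $h=0$. At $1/\zeta=0$ they equal $1/6$ and $1/3$. For $\zeta\geq3$, $g\leq1.5<s_0(3)$ and $f\geq7>e^{s_0(3)}$. For $\zeta\leq-3$, $g\leq-4.5<s_0(-3)$ and $f\geq1>e^{s_0(-3)}$. This proves \eqref{eq:sandwich}.

Now let $\delta\leq\mu\leq2\delta$. Then $0\leq\mu^2-\delta^2\leq3\delta^2(\mu/\delta-1)$ and $I=h^2/2+O(h^4)$. By \eqref{eq:zeta}, for small $h$ both right-hand sides in \eqref{eq:fg} are of exact order $h^2((\mu/\delta-1)+(1-v))$. Adding the expectations of \eqref{eq:sandwich}, the first at $\zeta$ and the second at $-\zeta$, gives \eqref{eq:gain}.

Finally, \eqref{eq:zeta} gives $E[\zeta^2]\leq2h^2$, $E[\zeta]=I+O(h^2\Delta)$ and $E[\zeta^2]-h^2=O(h^2\Delta)$. Then \eqref{eq:mom} follows from the pointwise bounds $|z-\zeta|\leq\omega$, $0\leq\zeta^2-z^2\leq\omega$, $u^2\leq9\omega$ and $z^4\leq2u^2+2h^4$.
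\end{proof}

\end{document}
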